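# Sharp Limits on Nonparametric Link Prediction in Continuous-Time Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a link predictor can gain by looking beyond the last link, and how much by looking beyond the local neighborhood. Our networks are observed in snapshots and driven by a hidden, stationary, finite-state Markov chain in continuous time. We limit seasonality by requiring the probability flow of this chain to decompose into cycles of at most $d$ transitions. We show that no predictor, even one that sees the hidden state, reduces the mean squared error of copying the last snapshot by a factor larger than $(1+o(1))\,d/(2\log d)$ as $d\to\infty$. The bound does not depend on the size of the network or on the sampling rate. It is attained, constant included, in two senses. On some networks the limiting kernel estimator of Sarkar, Chakrabarti and Jordan beats every predictor based on a pair's own history by this factor. On others, every local predictor loses this factor to a global one.

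## 1 Introduction

Communication, collaboration and sensor networks are commonly recorded as sequences of graphs. The link prediction problem asks which pairs of nodes will be joined in the next graph. Rules based on the last time a pair was linked are a standard baseline [2], and they remain competitive with far more elaborate methods [3, 4].

Sarkar, Chakrabarti and Jordan [1] propose a kernel estimator that combines the features of a pair with a summary of its local neighborhood. Their analysis assumes that the rest of the graph is irrelevant given this neighborhood. In their experiments the estimator is about as accurate as the last-link rule on co-authorship graphs, and much more accurate on seasonal ones. This raises two questions. For a given amount of seasonality, how large can the margin over the last link be? And how much could be gained over their estimator by giving up locality?

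In this paper we show that, for networks evolving in continuous time, the two questions have the same asymptotic answer. We measure the capacity for seasonal behavior by the *cycle length* $d$ of the hidden dynamics [5, 6]. Reversible dynamics have $d=2$, and a clock that passes through $d$ stages in turn has cycle length $d$. A lap of such a clock has relative standard deviation $d^{-1/2}$, which suggests a gain of order $\sqrt d$. Known spectral bounds [7, 8] allow an oscillation to survive for order $d$ periods, which suggests order $d$. For binary links neither guess is correct.

Our contributions are the following.

(1) *A lower bound for all predictors:* If a predictor improves on the squared error of the last snapshot by a factor $\Gamma$, then $\Gamma(\log\Gamma-5)\le d/2$.

(2) *An accurate clock built from short cycles:* We construct chains of cycle length $d$ that approach the spectral limit at all harmonics simultaneously.

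(3) *Matching networks:* Using this clock, we show that the worst-case answer to both questions is $(1+o(1))\,d/(2\log d)$.

(4) *Weighted links:* For real-valued links the largest gain has order $d$. The logarithm is thus due to links being binary.

The results concern squared error and misclassification. We make no claim about AUC, which is the metric in the experiments of [1].

Section 2 defines the model and the predictors. Section 3 proves the lower bound, Section 4 constructs the clock, and Section 5 shows that the bound is attained. Related work and conclusions are in Sections 6 and 7.

## 2 The Model and the Predictors

### 2.1 The Model

Let $(X_t)_{t\in\mathbb R}$ be a stationary irreducible Markov chain on a finite set, with rates $q(x,y)$ and stationary law $\mu$. At each integer time we observe a graph $G_t$ on $n$ nodes. Given the chain, the graphs are independent, and the law of $G_t$ is a fixed function of $X_t$. In particular, $G_t$ may be a deterministic function of $X_t$. Let $Y_t(i,j)$ indicate a link between $i$ and $j$.

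The chain has *cycle length at most $d$* if there are closed walks $c=(x_0,\dots,x_k=x_0)$ with $k\le d$, and weights $w_c>0$, such that

$$\mu(x)q(x,y)=\sum_c w_c\,\#\{j:(x_j,x_{j+1})=(x,y)\}\qquad (x\ne y).\tag{1}$$

These walks lie in the hidden state space and are unrelated to cycles in $G_t$. Let $\mathcal M_d$ be the class of networks satisfying (1), excluding those whose graph never changes. The number of nodes, the number of states and the rates are unrestricted.

**Remarks.** Every chain satisfies (1) with $d$ equal to its number of states, but $d$ can be far smaller. A product of independent chains of cycle length at most $d$ has cycle length at most $d$, since each walk lifts with the other coordinates frozen. Thus each node may carry its own $d$-stage clock and its own reversibly drifting latent features, with links depending on all of them in any way.

Continuous time is essential. For independent fair bits $\beta_t$, the discrete-time chain $X_t=(\beta_t,\beta_{t+1})$ has a flow made of closed walks of three steps. Its state predicts $Y_{t+1}=\beta_{t+1}$ exactly, while the past of $Y$ is useless. Our bound therefore does not cover every discrete-time model of [1].

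### 2.2 The Predictors

Draw a pair $e=(i,j)$ uniformly and write $Y_t=Y_t(e)$. A predictor $\hat p$ is a function of $e$ and $(G_t)_{t\le0}$, and its risk is $E(Y_1-\hat p)^2$. It may depend on the law of the network. We compare the following risks.

- $R_{\rm LL}=P(Y_1\neq Y_0)$ is the risk of the simplest last-link rule, $\hat p=Y_0$.
- $R_{\rm own}$ is the least risk of a function of $e$ and $(Y_t)_{t\le0}$.
- $R_{\rm loc}$ is the least risk of a *local* predictor. Such a predictor sees $e$ and the entire past of the connected components of $i$ and $j$ in $\bigcup_{t\le0}G_t$. This allows any radius and any time window.
- $R_{\rm all}$ is the least risk of any predictor.
- $R^*=E\operatorname{var}(Y_1\mid e,X_0)$ is the risk of an oracle that sees the hidden state.

The estimator of [1] uses features $\psi_t(e)=(s_t(e),Q_t(i))$. The pair feature $s_t(e)$ takes finitely many values and is computed from the two-hop neighborhood of $i$ over a finite window. We assume that it determines $Y_t(e)$, as the last-link feature does. For each $s$, the *datacube* $Q_t(i)$ counts the pairs in the neighborhood of $i$ at time $t-1$ that have feature $s$. It also counts how many of them are linked at time $t$. In its defining form [1, Eq. (1)], the estimator is

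$$\tilde g_T(\psi)=\frac{\sum_{e',\,0\le t<T}\mathcal K_T(\psi,\psi_t(e'))\,Y_{t+1}(e')}{\sum_{e',\,0\le t<T}\mathcal K_T(\psi,\psi_t(e'))},$$

with $0/0=0$. As in [1], the weights are nonnegative and the bandwidths shrink so that $\mathcal K_T(\psi,\psi')\to\mathbf 1\{\psi=\psi'\}$.

**Lemma 2.1.** *As $T\to\infty$, the risk $E(Y_{T+1}-\tilde g_T(\psi_T))^2$ tends to $R_{\rm ker}:=E\operatorname{var}(Y_1\mid\psi_0)$. Moreover,*

$$R^*\le R_{\rm all}\le R_{\rm loc}\le R_{\rm ker}\le R_{\rm LL},\qquad R_{\rm loc}\le R_{\rm own}\le R_{\rm LL}.\tag{2}$$

*Proof.* The snapshots form an ergodic sequence. Hence $\tilde g_T(\psi)\to E[Y_1\mid\psi_0=\psi]$ almost surely for each of the finitely many $\psi$ of positive probability. Bounded convergence and stationarity give the limit. The first inequality in (2) is the Markov property. The others hold because the classes of predictors are nested. ∎

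## 3 Lower Bound on the Risk

**Theorem 3.1 (Lower bound).** *Let $d\ge2$. Every network in $\mathcal M_d$ has $R^*>0$, and $\Gamma=R_{\rm LL}/R^*$ satisfies*

$$\Gamma(\log\Gamma-5)\le d/2.$$

*In particular, $\Gamma\le(1+o(1))\,d/(2\log d)$ as $d\to\infty$, uniformly over $\mathcal M_d$.*

The idea is to view the oracle's forecast as a function of its horizon. Short cycles force this function to have half a derivative. An accurate forecast of a binary link must behave like a step function, which misses having half a derivative by a logarithm.

Fix a pair. Until we average over pairs, $R_{\rm LL}$ and $R^*$ refer to this pair. Let $-A$ be the generator, let norms and inner products be those of $L^2(\mu)$, and put $\mathcal E(u)=\langle u,Au\rangle\ge0$. Define

$$f(x)=P(Y_0=1\mid X_0=x),\qquad u(t)=e^{-tA}f,\qquad \nu=E\operatorname{var}(Y_0\mid X_0).$$

Since $u'=-Au$, we have

$$R^*=\nu+R_0,\qquad R_0:=\|f\|^2-\|u(1)\|^2=2\int_0^1\mathcal E(u(t))\,dt.\tag{3}$$

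For $0<h\le1$, let $D(h)=E(Y_0-Y_h)^2$, where $Y_h$ comes from an additional snapshot at time $h$. Thus $D(1)=R_{\rm LL}$. Finally, put

$$V(h)=\int_0^{1-h}\|u(t+h)-u(t)\|^2dt,\qquad K=\frac1{\sin(\pi/d)}.$$

*Proof of Theorem 3.1.* Because links are binary, $D(h)=P(Y_0\ne Y_h)$ is subadditive. For an integer $m\ge1$, this gives $D(1/m)\ge R_{\rm LL}/m$ and $D(h)+D(1/m-h)\ge D(1/m)$. Hence $\int_0^{1/m}D\ge R_{\rm LL}/(2m^2)$. By Lemma 3.2 below,

$$\int_0^{1/m}V(h)\,dh\ge\Big(1-\frac1m\Big)\frac{R_{\rm LL}}{2m^2}-\frac{5R^*}m .$$

Multiply by $2m-1$ and sum over $m\le M$. We have $\sum_m(2m-1)\mathbf 1\{h\le1/m\}\le h^{-2}$. The coefficient of $R_{\rm LL}$ is

$$\sum_{m\le M}\Big(\frac1m-\frac3{2m^2}+\frac1{2m^3}\Big)\ge\log M+0.577-\frac{\pi^2}4+\frac12\ge\log M-1.4 .$$

Lemma 3.3 now yields

$$(\log M-1.4)\,R_{\rm LL}\le\Big(\frac\pi2K+10M\Big)R^*\qquad(M\ge1).\tag{4}$$

This inequality is linear in the risks, so it also holds after averaging over pairs.

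Taking $M=5$ shows that $R^*>0$. If $\Gamma\le e^5$, the inequality of the theorem is trivial. Otherwise take $M=\lceil\Gamma/10\rceil$ and use $K\le d/\pi+1$ to obtain

$$\Gamma(\log\Gamma-4.71)\le d/2+12.$$

Since $0.29\,\Gamma>12$, the inequality of the theorem follows. Finally, if $\Gamma\ge d/(2\log d)$, then $\log\Gamma-5\ge\log d-\log\log d-6$. This gives the asymptotic statement. ∎

**Lemma 3.2.** *For $0<h\le1$, we have $V(h)\ge(1-h)D(h)-5R^*$.*

*Proof.* Expanding the square gives

$$D(h)=2\nu+\|f-u(h)\|^2+\big(\|f\|^2-\|u(h)\|^2\big)\le2\nu+\|f-u(h)\|^2+R_0 .$$

The function $\Delta(t)=u(t)-u(t+h)$ also solves $\Delta'=-A\Delta$. For $t\le1-h$, therefore,

$$\|\Delta(0)\|^2-\|\Delta(t)\|^2=2\int_0^t\mathcal E(\Delta(s))\,ds\le4\int_0^t\big[\mathcal E(u(s))+\mathcal E(u(s+h))\big]ds\le4R_0 .$$

Hence $\|\Delta(t)\|^2\ge D(h)-2\nu-5R_0\ge D(h)-5R^*$. Integrate over $t$. ∎

The next lemma uses Kaplan's device [9] of testing a parabolic equation against the Hilbert transform in time of its solution.

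**Lemma 3.3.** $\displaystyle\int_0^1V(h)\,h^{-2}dh\le\frac\pi2KR^*$.

*Proof.* Expand $u(t)=a_0+\sum_{k\ge1}a_k\cos\pi kt$ on $[0,1]$, with coefficients $a_k\in L^2(\mu)$. Put $v(t)=\sum_{k=1}^Ma_k\sin\pi kt$. By orthogonality and (3),

$$\int_0^1\mathcal E(v)\,dt=\frac12\sum_{k=1}^M\mathcal E(a_k)\le\int_0^1\mathcal E(u)\,dt=\frac{R_0}2 .$$

Since $v$ vanishes at $0$ and $1$, integration by parts, Lemma 3.4 and the Cauchy–Schwarz inequality give

$$\frac\pi2\sum_{k=1}^Mk\|a_k\|^2=\int_0^1\langle v',u\rangle\,dt=\int_0^1\langle v,Au\rangle\,dt\le\frac{KR_0}2 .$$

Thus $\sum_kk\|a_k\|^2\le KR^*/\pi$.

Extend $u$ from $[0,1]$ to an even function of period $2$. The intervals $[0,1-h]$ and $[-1,-h]$ each contribute $V(h)$ to the following integral, so

$$V(h)\le\frac12\int_{-1}^1\|u(t+h)-u(t)\|^2dt=\sum_k(1-\cos\pi kh)\|a_k\|^2 .$$

The claim follows from $\int_0^\infty(1-\cos\pi kh)h^{-2}dh=\pi^2k/2$. ∎

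The cycle length enters only through a sector condition. This condition is known [6, Lemma 2.12], and we include a proof for the sake of the constant.

**Lemma 3.4.** *For real $u$ and $v$, we have $|\langle v,Au\rangle|\le K\sqrt{\mathcal E(u)\mathcal E(v)}$.*

*Proof.* By (1),

$$\langle v,Au\rangle=\sum_cw_c\sum_jv(x_j)\big(u(x_j)-u(x_{j+1})\big).$$

For a walk of $k$ steps, the unitary discrete Fourier transform turns the inner sum into $\sum_{l=1}^{k-1}\overline{\hat v_l}\hat u_l(1-e^{2\pi il/k})$. The last factor has modulus $2\sin(\pi l/k)$ and real part $2\sin^2(\pi l/k)$. Their ratio is at most $K$. Apply the Cauchy–Schwarz inequality to the sum over $(c,l)$. ∎

## 4 An Accurate Clock from Short Cycles

To attain the bound, we need a chain for which Lemma 3.4 is nearly tight over a wide range of frequencies. Imagine covering a half-cylinder with small counterclockwise $d$-gons. In the interior their currents cancel, leaving a symmetric random walk. Along the rim a net current remains. If the chain spends almost no time in the interior, it rotates steadily around the rim, perturbed by jumps that come from its excursions.

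The continuous analogue is planar Brownian motion watched on a line, which is a Cauchy process [10]. Its Fourier modes decay at a rate linear in the frequency. For a ring of exponential stages, the rate is quadratic at low frequencies.

Let $\mathbb T=\mathbb R/8\mathbb Z$, with frequencies $\omega\in\frac\pi4\mathbb Z$. For $\theta\in\mathbb T$, write $|\theta|$ for its distance from $0$.

**Lemma 4.1 (Clock).** *Let $d\ge4$ be even and $0<\kappa<\cot(\pi/d)$. There is a sequence of stationary irreducible finite chains of cycle length at most $d$, each with a $\mathbb T$-valued function $\theta$ of its state, such that for every $0<t\le4$,*

$$(\theta_0,\theta_t)\ \Longrightarrow\ (U,\;U+t+J_t).$$

*Here $U$ is uniform, $J_t$ is independent of $U$, and*

$$Ee^{i\omega J_t}=e^{-t\varphi(\omega)},\qquad0\le\varphi(\omega)\le|\omega|/\kappa .$$

The construction and the proof are in the Appendix. Since $1-\cos(\pi\theta/4)\ge|\theta|^2/8$ on $\mathbb T$, the lemma implies

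$$E|J_t|^2\le2\pi t/\kappa.\tag{5}$$

## 5 Tightness of the Bound

We now use the clock to answer the two questions of the introduction.

**Theorem 5.1 (Sharp gain).** *As $d\to\infty$, the supremum over $\mathcal M_d$ of each of the ratios*

$$\frac{R_{\rm LL}}{R^*},\qquad\frac{R_{\rm own}}{R_{\rm ker}},\qquad\frac{R_{\rm ker}}{R_{\rm all}},\qquad\frac{R_{\rm loc}}{R_{\rm all}}$$

*equals $(1+o(1))\,d/(2\log d)$. This holds for every choice of pair features allowed in Section 2.2.*

*Proof.* The upper bounds follow from (2) and Theorem 3.1.

For the lower bounds, take the chain and the binary processes $B$ and $Z$ of Lemma 5.2 below. Build an undirected graph on $n\ge6$ nodes. Of these, $n-3$ nodes form a clique when $B_t=1$ and have no links among themselves when $B_t=0$. Two further nodes are linked to each other exactly when $Z_t=1$. The last node is a hub. The clique pairs make up a fraction $1-O(1/n)$ of all pairs.

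First join the hub permanently to every node. Every two-hop neighborhood is then the whole graph. The datacube determines the number of links in $G_t$, which is

$$n-1+\binom{n-3}2B_t+Z_t,$$

and so it determines $Z_t$. Predicting $Z_0$ for every pair shows that $R_{\rm ker}\le P(Z_0\ne B_1)+O(1/n)$. On the other hand,

$$R_{\rm own}\ge(1-O(1/n))\,E\operatorname{var}(B_1\mid B_0,B_{-1},\dots).$$

Letting $n\to\infty$ with the chain fixed settles the second ratio.

Next leave the hub isolated. On a clique pair, a local predictor now sees only the past of $B$, so the last display holds for $R_{\rm loc}$. A global predictor can still read $Z_0$, so $R_{\rm all}\le P(Z_0\ne B_1)+O(1/n)$. This settles the fourth ratio. By (2), the first and third ratios are at least as large as the fourth. ∎

**Lemma 5.2.** *For all large $d$ there is a stationary irreducible finite chain of cycle length at most $d$, with binary functions $B$ and $Z$ of its state, such that*

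$$E\operatorname{var}(B_1\mid B_0,B_{-1},\dots)\ge(1-o(1))\frac d{2\log d}\,P(Z_0\ne B_1),$$

*and the left side is positive.*

*Proof.* We may assume that $d$ is even. Take the clocks of Lemma 4.1 with $\kappa=\cot(\pi/d)-1\sim d/\pi$. Upper and lower limits below are along this sequence of clocks. Fix $\gamma\in(0,1)$, $r>0$ and $\delta\in(0,1/4)$.

*The chain.* Let $\iota(\theta)$ equal $0$ on $[0,4)$ and $1$ on $[4,8)$. Add two bits $b^0,b^1$ to the state, and take a Poisson process of rate $r$ independent of the clock. At each of its points, if $\theta\in4i+[1,2)$ for some $i\in\{0,1\}$, overwrite $b^{1-i}$ by $b^i$ plus a fresh Bernoulli$(\gamma)$ variable, modulo two.

These updates are reversible for the law of two fair bits that differ with probability $\gamma$. The stationary law is therefore the product of this law with that of the clock. The walks of the clock lift with the bits frozen, and the updates add walks of two steps. So the new chain has cycle length at most $d$. It is irreducible once the clock visits both update zones, which holds far enough along the sequence. Put

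$$B=b^{\iota(\theta)},\qquad Z=b^{\iota(\theta+1)}.$$

*The error of $Z_0$.* If $Z_0\ne B_1$, then one of two events occurs:

(i) the bits differ at time $0$, and $\iota(\theta_1)\ne\iota(\theta_0+1)$;

(ii) the bit displayed at time $1$ is overwritten during $(0,1]$.

The bits at time $0$ are independent of the present and future of the clock. The Fourier coefficient of $\iota$ at $\pi k/4$ has modulus $1/(\pi|k|)$ for odd $k$ and vanishes for even $k\neq0$. Both marginals in Lemma 4.1 have uniform limits, so the discontinuities of $\iota$ are null sets. By Parseval's identity, the probability of (i) tends to

$$\gamma P\big(\iota(U+J_1)\ne\iota(U)\big)\le\frac{4\gamma}{\pi^2}\sum_{k\ge1\text{ odd}}\frac1{k^2}\min\Big(1,\frac{\pi k}{4\kappa}\Big)=\frac{\gamma(\log\kappa+O(1))}{2\pi\kappa}.$$

Event (ii) requires a Poisson point $s\in(0,1]$ with $\theta_s\in4i+[1,2)$ and $\iota(\theta_1)=1-i$. This forces $|\theta_1-\theta_s-(1-s)|\ge1$. By (5), the expected number of such points has upper limit at most $2\pi r/\kappa$. Hence

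$$\limsup P(Z_0\ne B_1)\le\frac{\gamma\log\kappa+O(1+r)}{2\pi\kappa}.\tag{6}$$

*The error from the past of $B$.* Let $\mathcal A$ be the event that, for some $i\in\{0,1\}$:

(a) $\theta_0\in4i+[3+\delta,4-\delta]$;

(b) some Poisson point $s\in(-3,-1)$ has $\theta_0+s\in4i+[1+\delta,2-\delta]$;

(c) $|\theta_t-\theta_0-t|<\delta$ at $t=-2,-1,1$ and at every Poisson point $t\in[-3,1]$.

Given (a), condition (b) asks for a point in an interval of length $1-2\delta$. We bound the failure of (c) by (5) and Markov's inequality. This gives

$$\liminf P(\mathcal A)\ge\frac{1-2\delta}4\big(1-e^{-r(1-2\delta)}\big)-\frac{6\pi(3+4r)}{\kappa\delta^2}.\tag{7}$$

On $\mathcal A$, the bit $b^i$ is not overwritten during $[-3,1]$, and it is displayed at times $-2,-1,0$. The bit $b^{1-i}$ is overwritten at least once during $(-3,1]$, and it is displayed at time $1$.

Condition on the whole clock path, on the Poisson points, and on the bits up to time $-3$. This determines whether $\mathcal A$ occurs. On $\mathcal A$ it also determines $B_0,B_{-1},\dots$, whereas $B_1$ is $b^i$ plus an independent Bernoulli$(\gamma)$ variable, modulo two. Therefore

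$$E\operatorname{var}(B_1\mid B_0,B_{-1},\dots)\ge\gamma(1-\gamma)P(\mathcal A).\tag{8}$$

Choose a clock far enough along the sequence. By (6)–(8), the ratio of the two errors is at least

$$(1-\gamma)(1-2\delta)\big(1-e^{-r(1-2\delta)}\big)(1-o(1))\,\frac{\pi\kappa}{2\log\kappa}$$

as $d\to\infty$. Now $\pi\kappa/\log\kappa\sim d/\log d$. Letting $\gamma,\delta\to0$ and $r\to\infty$ sufficiently slowly completes the proof. ∎

**Remark (Misclassification).** The predictors $Y_0$ and $Z_0$ are binary, and the squared error of a binary predictor is its error probability. Hence the largest ratio of the best local misclassification rate to the best global one is also $(1+o(1))\,d/(2\log d)$.

The proof of Theorem 3.1 used binary links only through the subadditivity of $D$. Without it the logarithm disappears, as we prove in the Appendix.

**Proposition 5.3 (Weighted links).** *Allow real link weights of finite variance, with components defined by the nonzero weights. Then the suprema of $R_{\rm LL}/R^*$ and $R_{\rm loc}/R_{\rm all}$ at cycle length at most $d$ are both $\Theta(d)$. Here $R_{\rm LL}=E(Y_1-Y_0)^2$.*

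## 6 Related Work

Earlier work falls into two groups: studies of link prediction heuristics, and bounds for nonreversible Markov chains.

Tylenda et al. [2], Poursafaei et al. [3] and Cornell et al. [4] document the strength of recency rules, and Qarkaxhija and Scholtes [11] use recency in a recent lightweight baseline. These comparisons are empirical. Sarkar, Chakrabarti and Moore [12] justify static heuristics in a latent space model. The theory in [1] concerns convergence of the kernel estimator under a locality assumption. It does not compare the limiting risk with that of the last link or of a global predictor. The ratio $R_{\rm own}/R_{\rm all}$ is a measure of Granger causality [13].

Cycle decompositions are treated by Kalpazidou [5]. Condition (1) is the continuous-time form of Mathieu's centering condition [6]. Kellogg and Stephens [7] confine eigenvalues to a wedge determined by the longest cycle. Barato and Seifert [14] study the related limit on coherent oscillations. Ohga, Ito and Kolchinsky [8] bound the asymmetry of cross-correlations through the isoperimetric inequality for polygons, and the same extremal polygon appears in our clock. Aldous and Shepp [15] show that a sequence of equal exponential stages is the least variable timer with a given number of states. Our clock uses many more than $d$ states and keeps only its cycles short.

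These results control eigenvalues, correlations or passage times. We know of no published result that determines the forecasting gain in terms of cycle length. The sector condition, the half-derivative estimate [9] and the link between planar walks and Cauchy processes [10] are borrowed ideas. The logarithmic inequality (4), the chain built from polygons and the matching constant are the contributions here.

## 7 Conclusions

For stationary networks driven by a finite continuous-time chain of cycle length at most $d$, the largest gain in squared error over the last snapshot is asymptotically $d/(2\log d)$. The kernel estimator of [1] can realize all of this gain. It can also miss all of it when the relevant information lies outside the neighborhood. Our extremal networks are large and artificial, and the explicit bound is weak for small $d$. We have not determined the second-order term, or the largest gain for a fixed number of hidden states.

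## 8 Appendix

### 8.1 Proofs of results from Section 4

*Proof of Lemma 4.1.*

**The polygon.** Let $p_j=(\xi_j,\zeta_j)$, $j\in\mathbb Z_d$, be the vertices of a counterclockwise polygon, with sides $p_{j+1}-p_j=(\alpha_j,\beta_j)$. Its area and its sum of squared side lengths are

$$S=-\sum_j\alpha_j\frac{\zeta_j+\zeta_{j+1}}2,\qquad\Sigma=\sum_j(\alpha_j^2+\beta_j^2).$$

A regular $d$-gon has $4S/\Sigma=\cot(\pi/d)$. By rounding a large one, we obtain vertices in $\mathbb Z^2$ with $p_{j+d/2}=-p_j$ and $4S/\Sigma\ge\kappa$. Fix this polygon and put $\rho=\max_j|\zeta_j|$.

**The chain.** Let $N$ be large, $\varepsilon=8/N$ and $H=N^2>2\rho$. Map each point $(x,y)$ of the cylinder $\mathbb Z_N\times\mathbb Z$ to a state:

- to the *rim* state $x$ if $y\le0$;
- to the *interior* state $(x,y)$ if $0<y<H$;
- to a single state $*$ if $y\ge H$.

The phase $\theta$ is $\varepsilon x$ at rim and interior states, and $0$ at $*$.

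Take the images of the closed walks $((x,c)+p_j)_j$ for all $x\in\mathbb Z_N$ and all integers $-\rho\le c\le H+\rho$. Give each the weight $w=1/(8S)$, and let $F(a,b)$ be the total weight of steps from state $a$ to state $b$. Give each rim state mass $1/N$ and every other state mass $m_0>0$. For $b\neq a$, let $q(a,b)$ be $F(a,b)$ divided by the mass of $a$. Since $F$ is a sum of closed walks, the normalized masses are stationary and (1) holds.

**The flow.** Consider a lattice step $z\to z+(\alpha_j,\beta_j)$ with at least one interior endpoint. It is the $j$th side of exactly one of our translates. Its reverse is the $(j+d/2)$th side of exactly one translate. These steps therefore form a symmetric flow $F_{\rm s}$. Repeating a side with $\beta_j>0$ leads from any state to $*$ along this flow, so the chain is irreducible.

All other steps are loops at $*$ or join two rim states. From each rim state, the number of steps of the latter kind along side $j$ is

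$$n_j=\rho+1-\max(\zeta_j,\zeta_{j+1}).$$

We have $\max(\zeta_j,\zeta_{j+1})=(\zeta_j+\zeta_{j+1}+|\beta_j|)/2$. Central symmetry gives $\sum_j\alpha_j=\sum_j\alpha_j|\beta_j|=0$. Hence

$$\sum_jn_j\alpha_j=S.\tag{9}$$

**The chain watched on the rim.** Deleting the time spent off the rim gives a Markov chain $\tilde X$ on $\mathbb Z_N$. Its rates are invariant under rotation and do not depend on $m_0$. Thus $x\mapsto e^{i\omega\varepsilon x}$ is an eigenfunction of its generator. Call the eigenvalue $-\lambda_N(\omega)$.

Let $\Phi$ be the extension of this eigenfunction that is harmonic off the rim. The generator of $\tilde X$ applied to the eigenfunction equals the original generator applied to $\Phi$, evaluated on the rim. Multiply by $\overline\Phi/N$ and sum over the rim. Summation by parts for the symmetric flow gives

$$\lambda_N(\omega)=wN\sum_jn_j\big(1-e^{i\omega\varepsilon\alpha_j}\big)+\varphi_N(\omega),$$

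where

$$\varphi_N(\omega)=\frac12\sum_{a,b}F_{\rm s}(a,b)\,|\Phi(a)-\Phi(b)|^2\ge0 .$$

Fix $\omega\ne0$. By (9) and $wN\varepsilon S=1$, the first term of $\lambda_N(\omega)$ is $-i\omega+O(\varepsilon)$.

The harmonic extension minimizes the sum defining $\varphi_N$ among all extensions. Compare it with the function equal to $e^{i\omega\varepsilon x-|\omega|\varepsilon y}$ in the interior and to $0$ at $*$. Steps between interior states contribute at most

$$(1+O(\varepsilon))\,\frac w2\,N\varepsilon^2\omega^2\,\Sigma\sum_{y\ge1}e^{-2|\omega|\varepsilon y}\le(1+O(\varepsilon))\frac{|\omega|\Sigma}{4S}.$$

The $O(N)$ steps that meet the rim contribute $O(\varepsilon^2)$ each. The $O(N)$ steps that meet $*$ contribute $O(e^{-16|\omega|N})$ each. Hence $\limsup_N\varphi_N(\omega)\le|\omega|/\kappa$. Also $\lambda_N(0)=0$.

Pass to a subsequence along which $\varphi_N(\omega)$ converges, to $\varphi(\omega)$ say, for every $\omega$. By rotation invariance, $\varepsilon\tilde X_0$ is uniform on the grid and independent of the increment $\varepsilon(\tilde X_t-\tilde X_0)$. The increment has Fourier coefficients

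$$e^{-t\lambda_N(\omega)}\to e^{i\omega t-t\varphi(\omega)}.$$

Since $\mathbb T$ is compact, this proves the stated weak convergence for $\tilde X$.

**Restoring the time off the rim.** Let $\sigma$ be the stationary probability of being off the rim. For fixed $N$, it tends to zero with $m_0$. For $t\le4$, let $\tau$ be the time spent off the rim during $[0,t]$, so that $E\tau\le4\sigma$. If $X_0$ and $X_t$ are on the rim, then $(X_0,X_t)=(\tilde X_0,\tilde X_{t-\tau})$. Let $C_N$ be the jump rate of $\tilde X$. Splitting according to whether $\tau>\sqrt\sigma$, we get

$$P\big((X_0,X_t)\ne(\tilde X_0,\tilde X_t)\big)\le2\sigma+4\sqrt\sigma+C_N\sqrt\sigma .$$

Choose $m_0=m_0(N)$ so that the right side is at most $1/N$. The full chains then have the same limits. ∎

### 8.2 Proofs of results from Section 5

*Proof of Proposition 5.3.* With $f(x)=E[Y_0\mid X_0=x]$, equation (3) and Lemmas 3.2–3.4 hold unchanged. Now $\sqrt{D}$ is subadditive, so $D(1/2)\ge R_{\rm LL}/4$ and $D(1/2)\le2D(h)+2D(1/2-h)$. Thus $\int_0^{1/2}D\ge R_{\rm LL}/32$, and

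$$\frac\pi2KR^*\ge4\int_0^{1/2}V(h)\,dh\ge\frac{R_{\rm LL}}{16}-10R^*.$$

This gives $R_{\rm LL}\le(8\pi K+160)R^*$, which bounds both ratios by $O(d)$.

For the lower bound, use the chain of Lemma 5.2 with $\gamma=1/2$, $r=1$ and $\delta=1/8$. Let $\chi(\theta)$ be the distance from $\theta$ to $\{0,4\}$, and put

$$B=b^{\iota(\theta)}\chi(\theta),\qquad Z=b^{\iota(\theta+1)}\chi(\theta+1).$$

For fixed bits, $B$ is a 1-Lipschitz function of $\theta$ with values in $[0,2]$. Hence $(Z_0-B_1)^2$ is at most $|\theta_1-\theta_0-1|^2$ outside event (ii), and at most $4$ on it. By (5) and the bound on (ii), $\limsup E(Z_0-B_1)^2\le10\pi/\kappa$.

The argument for (8) gives

$$E\operatorname{var}(B_1\mid B_0,B_{-1},\dots)\ge\tfrac14E\big[\chi(\theta_1)^2\mathbf 1_{\mathcal A}\big].$$

By (7), $\liminf P(\mathcal A)\ge c_0$ for an absolute constant $c_0\in(0,1)$ and all large $d$. Since $P(\chi(\theta_1)\le c_0)\to c_0/2$, the right side has lower limit at least $c_0^3/8$. Use $B_t$ and $Z_t$ as the weights in the network with an isolated hub from Theorem 5.1, and let $n\to\infty$. This gives $R_{\rm LL}/R^*\ge R_{\rm loc}/R_{\rm all}\ge cd$ for an absolute constant $c>0$. ∎
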